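\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\Rg}{\mathcal R}
\newcommand{\B}{\mathfrak B}
\newcommand{\F}{\mathcal F}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Randomization Removes the Dimension Barrier in\\ Distributed Online Optimization with Byzantine Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization over a network of $N$ agents, of which up to $F$ are Byzantine. Following Sahoo, Gokhale and Kalaimani, regret is measured against time-varying convex combinations of the costs of the regular agents. For decisions in $\R^d$, we prove that every deterministic algorithm has linear regret when $N\le(d+1)F$. We then show that a common coin removes the dependence on the dimension. Sublinear regret is achievable, for every $d$, exactly under the classical conditions for Byzantine agreement, which on a complete graph read $N>3F$. We determine the order of the minimax regret in the horizon $T$ for every undirected graph and every adversary structure. For example, take a complete graph with $N>3F$, strongly convex costs and $d\ge2$, and require $\gamma$ regular agents to carry substantial weight at each step. The regret is then $\Theta(\ln T)$ for $\gamma\le N-3F$, $\Theta(\sqrt T)$ for $N-3F<\gamma\le N-2F$, and $\Theta(T)$ beyond. For smooth, well-conditioned costs, a polynomial-time algorithm has logarithmic regret with a fraction of adversaries that does not depend on $d$. For general convex problems the corresponding task is NP-hard.
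\end{abstract}

\section{INTRODUCTION}

In distributed online optimization, a group of agents repeatedly chooses a decision, after which each agent learns its own cost function. The group tries to do nearly as well as the best fixed decision in hindsight. Tracking with a sensor network and learning from separately collected data streams are typical examples. In such systems some agents may be Byzantine, that is, they may send arbitrary and inconsistent messages.

With Byzantine agents, the average of the remaining costs cannot be minimized exactly, even offline \cite{SV15}. Su and Vaidya therefore asked for a minimizer of some convex combination of these costs in which many weights are bounded away from zero, and they solved this problem for scalar decisions. Guarantees for local filtering on robust graphs appear in \cite{SG19}. Sahoo, Gokhale and Kalaimani \cite{SGK21} introduced the online problem, in which the weights may change with time. They proved an $O(\ln^2T)$ regret bound for scalar, strongly convex costs, and asked whether strong convexity can be dropped. Dong et al.\ \cite{DWLT23} later showed that gradient descent with the usual robust aggregation rules has linear regret against the unweighted average. A recent account of the area, including a zeroth-order version of the weighted criterion, is given in \cite{LTM25}.

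Most applications have vector decisions, and here there is a well-known obstacle. To find a point in the convex hull of the regular agents' vectors in $\R^d$, one needs $N>(d+1)F$ \cite{MHVG15}. This threshold comes from Helly's theorem, and it excludes even one fault once $d\ge N-1$. Work on vector decisions therefore accepts an error that does not vanish \cite{KXS24}, or assumes that the costs are redundant \cite{ZLVL22} or identically distributed \cite{DWLT23}. Randomization does not look like a remedy, since in ordinary online convex optimization the mean of a random decision is at least as good as the decision itself.

We show that for the regret of \cite{SGK21} the obstacle applies to deterministic algorithms only. The contributions are the following.
\begin{itemize}
\item We give a randomized algorithm whose resilience and regret do not depend on $d$ (Theorem~\ref{thm:lottery}). Its regret is $O(\sqrt T)$ for convex costs, where each step is scored by the plain average of at least $N-2F$ regular costs. For strongly convex costs it is $O(\ln T)$, with $N-3F$ in place of $N-2F$. The costs of different agents need not be related. The algorithm can be run on the robust graphs of \cite{SGK21}.
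\item For smooth, strongly convex costs we give a polynomial-time algorithm that uses one gradient per agent and step. It tolerates a fraction of adversaries that depends only on the condition number (Theorem~\ref{thm:newton}). Some restriction of this kind is needed unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem~\ref{thm:hard}).
\item We prove that deterministic algorithms have linear regret at and below the Helly threshold (Theorem~\ref{thm:det}), and that the counts $N-2F$ and $N-3F$ are optimal (Theorem~\ref{thm:rand}). This gives the minimax rates on every network (Theorem~\ref{thm:main}).
\end{itemize}
To our knowledge, these are the first sublinear bounds on this regret for arbitrary vector costs whose resilience is independent of the dimension. Our algorithms use more resources than the filter of \cite{SGK21}: the agents know the graph, share a coin and send longer messages. The lower bounds allow the same resources.

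The main idea is to keep one candidate decision for each set of agents that might be the regular set, and to compare two candidates using only the agents their sets have in common. These comparisons are skew-symmetric, so some lottery over the candidates loses to none of them. This needs any two of the sets to intersect, whereas Helly's theorem needs any $d+1$ to intersect. Such lotteries are known as maximal lotteries in social choice \cite{Fis84} and as von Neumann winners in dueling bandits \cite{DHS15}, and they can be learned by exponential weights \cite{FS99}. Intersecting sets of agents are the basis of Byzantine quorum systems \cite{MR98}.

Section~\ref{sec:prelim} describes the network and the adversary, and Section~\ref{sec:problem} defines the regret. Section~\ref{sec:main} contains the algorithms and all proofs. Section~\ref{sec:example} works through a sensor example, and Section~\ref{sec:conclusion} concludes.

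\textit{Notation:} We write $[n]=\{1,\dots,n\}$, $\norm\cdot$ for the Euclidean norm, $\Pi_X$ for the Euclidean projection on $X$, and $\mathbf 1(\cdot)$ for an indicator. If $a^i$ is a quantity indexed by agents, then $a^S$ is its average over a set $S$, and $a^\alpha=\sum_i\alpha_ia^i$ for a stochastic vector $\alpha$.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{Graph Theory}
The agents are the vertices of an undirected graph $\mathcal G$ on $\V=[N]$, where $N\ge2$. The neighbours of agent $i$ form the set $\mathcal N_i$.

\begin{definition}[$r$-robust graph \cite{LZKS13}]
The graph is $r$-robust if, among any two disjoint nonempty sets of vertices, one contains a vertex with at least $r$ neighbours outside that set.
\end{definition}

\subsection{The Adversarial Model}
An \emph{adversary structure} \cite{HM00} is a nonempty family $\B$ of subsets of $\V$ that is closed under taking subsets and does not contain $\V$. A fixed unknown set $\A\in\B$ is adversarial. The agents in $\Rg=\V\setminus\A$ are \emph{regular}. The \emph{$F$-total} structure consists of the sets of size at most $F$. The \emph{$F$-local} structure, used in \cite{SGK21}, consists of the sets $B$ with $|\mathcal N_i\cap B|\le F$ for every $i\in\V$. Put
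\[
\gamma_k=\min_{B_1,\dots,B_k\in\B}\bigl|\V\setminus(B_1\cup\dots\cup B_k)\bigr|.
\]
A \emph{quorum} is the complement of a maximal member of $\B$, and $M$ is the number of quorums. Any $k$ quorums share at least $\gamma_k$ agents, and at least one quorum is contained in $\Rg$. For the $F$-total structure, $\gamma_k=\max\{N-kF,0\}$ and $M=\binom NF$.

\begin{definition}[Resilient network]
The pair $(\mathcal G,\B)$ is resilient if $\gamma_3\ge1$ and $\mathcal G$ stays connected after the removal of $B\cup B'$, for all $B,B'\in\B$.
\end{definition}
For the $F$-total structure this means $N>3F$ and vertex connectivity greater than $2F$, which are the conditions for Byzantine agreement \cite{Dol82}.

\section{PROBLEM STATEMENT}\label{sec:problem}

Let $X\subset\R^d$ be compact and convex, with diameter $D>0$. Step $t\in[T]$ proceeds as follows. The environment, knowing the past, fixes costs $f_t^i$ without revealing them. We write $\F_t$ for the entire history up to this point. A fresh \emph{common coin}, uniform on $[0,1]$, is then shown to all agents. Each regular agent $i$ plays $x_i(t)\in X$ and learns $f_t^i$. Finally, neighbours exchange one round of messages. Adversarial agents may know everything except future coins. An algorithm is \emph{deterministic} if it uses neither the common coin nor private randomness.

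Fix $0<\beta\le1/N$ and an integer $1\le\gamma\le\gamma_1$. As in \cite{SV15,SGK21}, a stochastic vector is \emph{admissible} if it is supported on $\Rg$ and at least $\gamma$ of its entries are at least $\beta$.

\begin{definition}[Regret \cite{SGK21}]
For admissible $\alpha(1),\dots,\alpha(T)$, the regret of agent $j\in\Rg$ is
\[
\Reg^j_{\alpha,T}=\sum_{t=1}^Tf_t^{\alpha(t)}(x_j(t))-\min_{z\in X}\sum_{t=1}^Tf_t^{\alpha(t)}(z).
\]
The regret of an execution is $\Reg_T=\min_\alpha\max_{j\in\Rg}\Reg^j_{\alpha,T}$, where the minimum is over admissible sequences.
\end{definition}
An upper bound must thus exhibit one sequence of weights that serves all regular agents, and a lower bound must hold for every sequence. In our algorithms all regular agents play the same point, so the agent regret and the network regret of \cite{SGK21} coincide.

\begin{assumption}\label{as:cost}
There are known constants $L>0$ and $\rho\ge0$ such that every cost $f$ has, at every $x\in X$, a subgradient $g$ with $\norm g\le L$ and
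$f(z)\ge f(x)+\ip g{z-x}+\frac\rho2\norm{z-x}^2$ for all $z\in X$.
\end{assumption}
``Subgradient'' will always mean such a vector. The assumption implies that the costs are $L$-Lipschitz on $X$ and that $\rho D\le2L$.

\begin{assumption}\label{as:net}
The network is static and synchronous. The agents know $\mathcal G$, $\B$ and $T$. Messages may have any length.
\end{assumption}
Both assumptions are in force throughout. We take the common coin as given; for generating shared randomness over private links, see \cite{HM00,KGSR02}.

\section{MAIN RESULTS}\label{sec:main}

We first work in the \emph{broadcast model}. At the end of each step every agent issues one report, and all regular agents receive the same $N$ reports. The adversarial reports are arbitrary. The regular agents can then keep identical copies of the state and play a common point $x(t)$. This model also describes a trusted server. Section~\ref{sec:network} implements it on a graph.

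\subsection{A lottery over quorums}

Algorithm~\ref{alg:lottery} has a parameter $k\in\{1,2\}$ and requires $\gamma_{k+1}\ge1$. It keeps a candidate $u_Q$ and a weight $w_Q$ for each quorum $Q$. For a tuple of quorums $\mathbf P=(P_1,\dots,P_k)$, let $S(\mathbf P,Q)=Q\cap P_1\cap\dots\cap P_k$. For $k=2$ the algorithm plays a midpoint in order to gain from curvature, a device familiar from model aggregation \cite{Aud07}.

\begin{algorithm}[h]
\caption{Quorum Lottery}\label{alg:lottery}
\begin{algorithmic}
\STATE For every quorum $Q$, fix $u_Q(1)\in X$ and set $w_Q(1)=1$.
\FOR{$t=1$ to $T$}
\STATE Let $p_t(Q)=w_Q(t)/W(t)$, where $W(t)=\sum_Qw_Q(t)$.
\STATE With the common coin, draw $\mathbf Q_t=(Q_1,\dots,Q_k)\sim p_t^{\otimes k}$. Play $x(t)=\frac1k\sum_lu_{Q_l}(t)$.
\STATE Agent $i$ reports, for every $Q$, the value $v_Q^i=f_t^i(u_Q(t))$ and a subgradient $g_Q^i$ at $u_Q(t)$.
\STATE Replace a report by zeros unless $\norm{g_Q^i}\le L$ and $|v_Q^i-v_P^i|\le L\norm{u_Q(t)-u_P(t)}$ for all $P,Q$.
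\STATE For all $\mathbf P$ and $Q$, with $S=S(\mathbf P,Q)$, define
\[
Y_t(\mathbf P,Q)=\frac1k\sum_{l=1}^kv_{P_l}^S-v_Q^S-\frac\rho8\norm{u_{P_1}(t)-u_{P_k}(t)}^2 .
\]
\STATE For every $Q$, update
\[
u_Q(t+1)=\Pi_X\bigl(u_Q(t)-\eta(t)\,g_Q^{S(\mathbf Q_t,Q)}\bigr),\qquad
w_Q(t+1)=w_Q(t)\,\E_{\mathbf P\sim p_t^{\otimes k}}\,e^{\lambda Y_t(\mathbf P,Q)} .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each candidate follows online gradient descent, whose guarantee we recall.

\begin{proposition}[\cite{Zin03,HAK07}]\label{prop:ogd}
Let $h_1,\dots,h_T$ be any sequence satisfying Assumption~\ref{as:cost}. Let $u(1)\in X$ and $u(t+1)=\Pi_X(u(t)-\eta(t)g_t)$, where $g_t$ is a subgradient of $h_t$ at $u(t)$. Then $\sum_th_t(u(t))-\min_{z\in X}\sum_th_t(z)$ is at most $\frac32LD\sqrt T$ if $\eta(t)=D/(L\sqrt t)$. It is at most $\frac{L^2}{2\rho}(1+\ln T)$ if $\rho>0$ and $\eta(t)=1/(\rho t)$.
\end{proposition}

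We need two lemmas. The first holds for arbitrary reports. The second concerns a quorum of regular agents.

\begin{lemma}\label{lem:potential}
If $k=1$, then $W(t+1)\le W(t)e^{\lambda^2L^2D^2/2}$. If $k=2$, $\rho>0$ and $\lambda=\rho/(16L^2)$, then $W(t+1)\le W(t)$.
\end{lemma}
\begin{proof}
Fix the reports of step $t$. Let $P_1,\dots,P_k,Q$ be independent with law $p_t$, and let $Y=Y_t(\mathbf P,Q)$. Then $W(t+1)/W(t)=\E e^{\lambda Y}$. The set $S=S(\mathbf P,Q)$ does not change when the $k+1$ quorums are permuted. Hence $v^S_{P_l}$ and $v^S_Q$ have the same law, and
\[
Z=\frac1k\sum_lv^S_{P_l}-v^S_Q\qquad\text{satisfies}\qquad \E Z=0,\quad |Z|\le\frac Lk\sum_l\norm{u_{P_l}-u_Q}\le LD .
\]
For $k=1$ we have $Y=Z$, and Hoeffding's lemma gives the claim.

For $k=2$, put $s^2=\E\norm{u_{P_1}-u_{P_2}}^2$, so that $\E Y=-\rho s^2/8$. Since $\rho D\le2L$, we have $|Y|\le|Z|+\frac L4\norm{u_{P_1}-u_{P_2}}$. Minkowski's inequality gives $\E Y^2\le(\frac54Ls)^2\le2L^2s^2$. Also $\lambda Y\le\lambda LD\le1$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain
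\[
\E e^{\lambda Y}\le1-\lambda\rho s^2/8+2\lambda^2L^2s^2=1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:martingale}
For a fixed quorum $Q^*\subseteq\Rg$,
\[
\E\Bigl[\frac1{w_{Q^*}(T+1)}\exp\Bigl(\lambda\sum_{t=1}^TY_t(\mathbf Q_t,Q^*)\Bigr)\Bigr]=1 .
\]
\end{lemma}
\begin{proof}
Regular reports are never replaced. The function $Y_t(\cdot,Q^*)$ therefore depends only on regular costs and on the current candidates, so it is $\F_t$-measurable. Given $\F_t$, the tuple $\mathbf Q_t$ has law $p_t^{\otimes k}$. Thus $e^{\lambda Y_t(\mathbf Q_t,Q^*)}w_{Q^*}(t)/w_{Q^*}(t+1)$ has conditional mean one. The product of these factors over $t$ is the random variable in the statement.
\end{proof}

\begin{theorem}[Dimension-Free Regret]\label{thm:lottery}
Run Algorithm~\ref{alg:lottery} in the broadcast model. Fix a quorum $Q^*\subseteq\Rg$, and let $\alpha(t)$ be uniform on $S_t=S(\mathbf Q_t,Q^*)$. This set consists of at least $\gamma_{k+1}$ regular agents. For every $j\in\Rg$ the following hold.
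\begin{enumerate}
\item[(a)] If $k=1$, $\eta(t)=D/(L\sqrt t)$ and $\lambda=\sqrt{2\ln(2M)/T}/(LD)$, then
\[
\E\,\Reg^j_{\alpha,T}\le\tfrac32LD\sqrt T+LD\sqrt{2T\ln(2M)} .
\]
\item[(b)] If $k=2$, $\rho>0$, $\eta(t)=1/(\rho t)$ and $\lambda=\rho/(16L^2)$, then
\[
\E\,\Reg^j_{\alpha,T}\le\frac{L^2}{2\rho}(1+\ln T)+\frac{16L^2}\rho\ln M .
\]
\end{enumerate}
In both cases, the regret exceeds the stated bound by more than $\lambda^{-1}\ln(1/\delta)$ with probability at most $\delta$.
\end{theorem}
\begin{proof}
Let $h_t=f_t^{S_t}$. The candidate $u_{Q^*}$ performs exact online gradient descent on $h_1,h_2,\dots$. By Proposition~\ref{prop:ogd}, its regret on this sequence is at most the first term of the bound, in every execution. Moreover,
\[
h_t(x(t))-h_t(u_{Q^*}(t))\le Y_t(\mathbf Q_t,Q^*).
\]
This is an equality for $k=1$. For $k=2$ it follows from $h_t(\frac{a+b}2)\le\frac12(h_t(a)+h_t(b))-\frac\rho8\norm{a-b}^2$.

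Let $\Gamma$ be the second term of the bound. Since $W(1)=M$, Lemma~\ref{lem:potential} gives $w_{Q^*}(T+1)\le W(T+1)\le e^{\lambda\Gamma}$. Lemma~\ref{lem:martingale} then gives $\E\exp(\lambda[\sum_tY_t(\mathbf Q_t,Q^*)-\Gamma])\le1$. The inequalities of Jensen and Markov complete the proof.
\end{proof}

The set $S_t$ is determined before the costs of step $t$ are revealed. For the $F$-total structure, $\ln M\le F\ln N$, so in (b) the faults add only a constant to the bound for a single learner. Theorem~\ref{thm:lottery} also controls the unweighted regret when the costs are similar. Suppose that $f_t^i-f_t^{\Rg}$ is $\zeta$-Lipschitz for all $i\in\Rg$. In (a), the function $f_t^{S_t}-f_t^{\Rg}=-|S_t|^{-1}\sum_{i\in\Rg\setminus S_t}(f_t^i-f_t^{\Rg})$ is then $\frac{2F\zeta}{N-2F}$-Lipschitz. The unweighted regret is therefore larger by at most $\frac{2F}{N-2F}\zeta DT$.

\subsection{Implementation on a graph}\label{sec:network}

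We first check that the networks of \cite{SGK21} are resilient.

\begin{lemma}\label{lem:robust}
A $(2F+1)$-robust graph with the $F$-local structure is resilient, and $\gamma_2\ge F+1$.
\end{lemma}
\begin{proof}
Some vertex has at least $2F+1$ neighbours, so $\V\notin\B$. Suppose three members of $\B$ cover $\V$, and make them disjoint. At least two are nonempty, and each vertex has at most $2F$ neighbours outside its own part. This contradicts robustness. Two components of $\mathcal G-(B\cup B')$ would give the same contradiction. Finally, every set of at most $F$ agents is $F$-local, so $\gamma_2\le F$ would imply $\gamma_3=0$.
\end{proof}

The next lemma combines reliable transmission \cite{Dol82,KGSR02}, the king protocol for general adversaries \cite{FM98}, and interleaving under delay \cite{WO02}. We include the argument for completeness.

\begin{lemma}\label{lem:network}
Suppose an algorithm for the broadcast model guarantees $\E\,\Reg_T\le b(T)$, with $b$ nonnegative and nondecreasing. On every resilient network there is then an algorithm with $\E\,\Reg_T\le\tau\,b(\lceil T/\tau\rceil)$, where $\tau=3N^2$. It is deterministic if the original algorithm is.
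\end{lemma}
\begin{proof}
To send a value from $i$ to $j$, relay it along every simple path between them. This takes $N-1$ rounds. Agent $j$ looks for $B\in\B$ such that all paths whose interior avoids $B$ delivered the same value, and accepts that value. If $i$ and $j$ are regular, then $B=\A$ qualifies. For any qualifying $B$, some path avoids $(B\setminus\{i,j\})\cup\A$, so the accepted value is correct.

To broadcast, the sender first sends its value to everyone. There follow $N$ phases, with each agent acting as king in one of them.
\begin{enumerate}
\item All agents send their values to all. An agent \emph{supports} $v$ if those who did not send it $v$ form a set in $\B$.
\item All agents announce the value they support, if any. An agent adopts $v$ if those who announced $v$ to it form a set outside $\B$. It is \emph{firm} if, in addition, the other agents form a set in $\B$.
\item The king sends its value, and the agents that are not firm adopt it.
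\end{enumerate}
Since $\gamma_3\ge1$, at most one value is supported by regular agents, and a regular agent can adopt only this value in item 2. If a regular agent is firm, the regular supporters include $\V\setminus(B\cup\A)$ for some $B\in\B$. This set is outside $\B$, so every regular agent adopts the value. Hence all regular agents agree after a phase with a regular king. If they agree at the start of a phase, they all become firm and keep their value. The protocol is therefore a broadcast, and it takes $(3N+1)(N-1)\le\tau$ rounds.

Now run $\tau$ copies of the algorithm, one on each residue class of steps modulo $\tau$. Each copy receives its reports before its next step. Interleave the weight sequences of the copies. The total regret is at most the sum of their regrets.
\end{proof}

\subsection{A polynomial-time algorithm for smooth costs}

Algorithm~\ref{alg:lottery} stores $M$ candidates, and $M$ can be exponential in $F$. For smooth costs, one Gaussian distribution can replace the lottery.

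\begin{assumption}\label{as:smooth}
The costs are defined on $\R^d$, are $\rho$-strongly convex with $\rho>0$, and have $\mu$-Lipschitz gradients. Decisions are unconstrained, as in \cite{SGK21}, while the comparator lies in $X$. The structure is $F$-total with $0<\epsilon:=F/N\le10^{-5}\rho/\mu$.
\end{assumption}

Put $\sigma=L/\sqrt\mu$ and $\theta=\sqrt{\epsilon\rho}/L$. Algorithm~\ref{alg:newton} uses an online Newton step \cite{HAK07}, Gaussian sampling as in \cite{LG23}, and centred clipping \cite{KHJ21}. Its distinctive step is to \emph{subtract} the disagreement of the reports from the curvature matrix. The perturbation then stays large in the directions in which the agents keep disagreeing.

\begin{algorithm}[h]
\caption{Gaussian Lottery}\label{alg:newton}
\begin{algorithmic}
\STATE Fix $y_1\in X$ and set $A_1=\rho I$. Write $\norm z_t^2=z^\top A_t^{-1}z$.
\FOR{$t=1$ to $T$}
\STATE With the common coin, draw $\xi_t\sim\mathrm N(0,\sigma^2A_t^{-1})$. Play $x(t)=y_t+\xi_t$.
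\STATE Agent $i$ reports $g^i=\nabla f_t^i(y_t)$. Replace a report by $0$ unless $\norm{g^i}\le L$.
\STATE Among the closed $\norm\cdot_t$-balls that are centred at a report and contain at least $N/2$ reports, take a smallest one. Let $g^0$ be its centre and $r_t$ its radius.
\STATE Set $c_i=1$ if $g^i$ is in the ball, and $c_i=r_t/\norm{g^i-g^0}_t$ otherwise. Set $z_i=c_i(g^i-g^0)$ and
\[
\hat g_t=\frac{\sum_ic_ig^i}{\sum_ic_i},\qquad H_t=\frac\theta{Nr_t}\sum_iz_iz_i^\top\ \ (H_t=0\text{ if }r_t=0),\qquad A_{t+1}=A_t+\rho I-H_t .
\]
\STATE Let $y_{t+1}$ be the projection of $y_t-A_{t+1}^{-1}\hat g_t$ on $X$ in the norm $(v^\top A_{t+1}v)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A step takes one projection and a number of arithmetic operations polynomial in $N$ and $d$.

\begin{lemma}\label{lem:matrix}
For all $t$, we have $\rho I\preceq A_t\preceq t\rho I$ and $A_{t+1}\succeq A_t/2$. Moreover,
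\[
\rho\sum_{t=1}^T\tr A_t^{-1}\le2d\ln(T+1)+4\theta\sum_{t=1}^Tr_t .
\]
\end{lemma}
\begin{proof}
The upper bound on $A_t$ holds because $H_t\succeq0$. Suppose $A_t\succeq\rho I$. Then $r_t\le2L/\sqrt\rho$. Since $\norm{z_i}_t\le r_t$,
\[
\tr(A_t^{-1}H_t)\le\theta r_t\le2\sqrt\epsilon\le\tfrac12 .
\]
Thus $H_t\preceq A_t/2$ and $A_{t+1}\succeq A_t/2+\rho I$, which closes the induction. Next use $\ln(1+s)\ge s/2$ on $[0,1]$ and $\ln(1-s)\ge-2s$ on $[0,\frac12]$. They give
\[
\ln\frac{\det(A_t+\rho I)}{\det A_t}\ge\frac\rho2\tr A_t^{-1},\qquad
\ln\frac{\det A_{t+1}}{\det(A_t+\rho I)}\ge-2\tr\bigl((A_t+\rho I)^{-1}H_t\bigr)\ge-2\theta r_t .
\]
Add these inequalities and sum over $t$.
\end{proof}

Let $\mathcal W$ be the convex set of stochastic vectors on $\Rg$ with all entries at most $5/N$. Entries below $1/(2N)$ have total mass below $\frac12$, so each such vector has more than $N/10$ entries of size at least $1/(2N)$. Define
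\[
\phi_t(v)=\min_{\alpha\in\mathcal W}\ip{\nabla f_t^\alpha(y_t)}v,\qquad
\Phi_t(v)=\E_{\xi\sim\mathrm N(0,\sigma^2A_t^{-1})}\,\phi_t(v+\xi).
\]
Both functions are $L$-Lipschitz and $\F_t$-measurable. The next lemma holds for every value of the adversarial reports, so it is harmless that these may depend on $\xi_t$.

\begin{lemma}\label{lem:gain}
For all $v\in\R^d$, $\ \Phi_t(v)\le\ip{\hat g_t}v+\frac12v^\top H_tv+\bigl(\frac{4\epsilon}\theta-\frac\sigma{25}\bigr)r_t$.
\end{lemma}
\begin{proof}
Fix the reports. Let $J$ be the set of regular agents whose reports lie in the ball, so that $|J|\ge N/2-F\ge0.49N$. Put $C=\sum_{i\in\V}c_i\ge N/2$ and $C'=\sum_{i\in\Rg}c_i\ge0.49N$. Let $\bar\alpha_i=c_i/C'$ for $i\in\Rg$.

\emph{Bias.} We have $g^{\bar\alpha}-\hat g_t=\sum_ib_iz_i$, where $b_i=-1/C$ on $\A$ and $0\le b_i\le F/(CC')$ on $\Rg$. Hence $\sum_ib_i^2\le\frac F{C^2}(1+NF/C'^2)\le8\epsilon/N$. The Cauchy--Schwarz and AM--GM inequalities give
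\begin{equation}\label{eq:bias}
\ip{g^{\bar\alpha}-\hat g_t}v\le\Bigl(\frac{8\epsilon}N\sum_i\ip{z_i}v^2\Bigr)^{1/2}\le\frac12v^\top H_tv+\frac{4\epsilon r_t}\theta .
\end{equation}

\emph{Gain.} Let $\chi_i$ be the $i$th coordinate vector of $\R^N$, and put
\[
\alpha(\xi)=\bar\alpha+\frac1{2N^2}\sum_{i\in J}\sum_{j\in\Rg}c_j\operatorname{sgn}\bigl(\ip{g^i-g^j}\xi\bigr)(\chi_j-\chi_i).
\]
Because $c_i=1$ on $J$, coordinate $l$ changes by at most $c_l/N\le\bar\alpha_l$. Since $2\bar\alpha_l\le5/N$, we have $\alpha(\xi)\in\mathcal W$. By the symmetry of $\xi$, $\E\alpha(\xi)=\bar\alpha$. Therefore
\begin{equation}\label{eq:gain}
\Phi_t(v)\le\E\ip{g^{\alpha(\xi)}}{v+\xi}=\ip{g^{\bar\alpha}}v-\frac{\sigma\sqrt{2/\pi}}{2N^2}\sum_{i\in J}\sum_{j\in\Rg}c_j\norm{g^i-g^j}_t .
\end{equation}
Fix $i\in J$. By the minimality of $r_t$, at least $N/2$ reports satisfy $\norm{g^i-g^j}_t\ge r_t$, and at least $0.49N$ of them are regular. For these, $\norm{g^j-g^0}_t\le2\norm{g^i-g^j}_t$, and so $c_j\norm{g^i-g^j}_t\ge r_t/2$. The subtracted term in \eqref{eq:gain} is thus at least $\frac14(0.49)^2\sqrt{2/\pi}\,\sigma r_t\ge\sigma r_t/25$. Combine this with \eqref{eq:bias}.
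\end{proof}

\begin{theorem}[Logarithmic Regret in Polynomial Time]\label{thm:newton}
Under Assumption~\ref{as:smooth}, with $\beta=1/(2N)$ and $\gamma=\lceil N/10\rceil$, Algorithm~\ref{alg:newton} satisfies in the broadcast model
\[
\E\,\Reg_T\le\frac{L^2}\rho\bigl(5d\ln(3T)+6\bigr).
\]
\end{theorem}
\begin{proof}
For $z\in X$ write $v_t=y_t-z$. Smoothness and strong convexity give
\[
f_t^\alpha(x(t))-f_t^\alpha(z)\le\ip{\nabla f_t^\alpha(y_t)}{v_t+\xi_t}-\frac\rho2\norm{v_t}^2+\frac\mu2\norm{\xi_t}^2 .
\]
The sum of the right sides is affine in the weight sequence and concave in $z$. Applying the minimax theorem on $\mathcal W^T\times X$, we get
\begin{equation}\label{eq:split}
\Reg_T\le\max_{z\in X}\sum_t\Bigl(\Phi_t(v_t)-\frac\rho2\norm{v_t}^2\Bigr)+\max_{z\in X}G(z)+\frac\mu2\sum_t\norm{\xi_t}^2,
\end{equation}
where $G(z)=\sum_t[\phi_t(v_t+\xi_t)-\Phi_t(v_t)]$. Let $\Lambda=L^2\sum_t\tr A_t^{-1}$. The third term of \eqref{eq:split} has mean $\E\Lambda/2$.

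\emph{The first term.} The projection step gives
\[
v_{t+1}^\top A_{t+1}v_{t+1}\le v_t^\top A_{t+1}v_t-2\ip{\hat g_t}{v_t}+\hat g_t^\top A_{t+1}^{-1}\hat g_t .
\]
The last summand is at most $2L^2\tr A_t^{-1}$, by Lemma~\ref{lem:matrix}. Since $H_t-\rho I=A_t-A_{t+1}$, it follows that
\[
\ip{\hat g_t}{v_t}+\tfrac12v_t^\top(H_t-\rho I)v_t\le\tfrac12v_t^\top A_tv_t-\tfrac12v_{t+1}^\top A_{t+1}v_{t+1}+L^2\tr A_t^{-1}.
\]
By Lemma~\ref{lem:gain} and telescoping, the first term is at most $\rho D^2/2+\Lambda+(4\epsilon/\theta-\sigma/25)\sum_tr_t$.

\emph{The second term.} An $\ell$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\E e^{s(\psi-\E\psi)}\le e^{s^2\ell^2/2}$ \cite[Theorem 5.5]{BLM13}. Apply this given $\F_t$, with $\ell^2=L^2\sigma^2\tr A_t^{-1}$ and $s=\sigma^{-2}$. For each fixed $z$ we obtain $\E\exp((G(z)-\Lambda/2)/\sigma^2)\le1$. The set $X$ has a $(D/T)$-net of at most $(3T)^d$ points, and $G$ is $2LT$-Lipschitz. Summing over the net and using Jensen's inequality gives
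\[
\E\max_zG(z)\le\E\Lambda/2+\sigma^2d\ln(3T)+2LD .
\]

\emph{Conclusion.} Add the three bounds. By Lemma~\ref{lem:matrix}, $2\Lambda\le\frac{4L^2}\rho d\ln(T+1)+\frac{8L^2\theta}\rho\sum_tr_t$. The total coefficient of $\sum_tr_t$ is
\[
\frac{8L^2\theta}\rho+\frac{4\epsilon}\theta-\frac\sigma{25}=12L\sqrt{\epsilon/\rho}-\frac L{25\sqrt\mu}\le0 .
\]
Finally, $\sigma^2\le L^2/\rho$ and $\rho D^2/2+2LD\le6L^2/\rho$.
\end{proof}

\subsection{Lower bounds}

A \emph{nominal execution} is one in which all $N$ agents are given costs and follow the algorithm. For every $B\in\B$, it is also a legal execution with $\A=B$. In Theorems~\ref{thm:det} and~\ref{thm:rand}, $X$ is the unit ball, $\rho=1$ and $L=5$, and all costs are fixed before the run. Both proofs use the following construction.

Suppose $\gamma>\gamma_m$. Choose disjoint sets $B_1,\dots,B_m\in\B$ that leave fewer than $\gamma$ agents uncovered. \emph{Scenario $k$} is the nominal execution with $\A=B_k$. The decisions are the same in all scenarios, and
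\begin{equation}\label{eq:mass}
\text{in scenario $k$, every admissible vector has an entry of at least $\beta$ in }\textstyle\bigcup_{l\ne k}B_l .
\end{equation}
For $3\le m\le d+1$, let $e_1,\dots,e_m$ be unit vectors with pairwise inner products $-1/(m-1)$. They sum to zero. For $0<r<1$, let $\Delta$ be the simplex with vertices $u_l=re_l$. Let $p_l(x)$ be the barycentric coordinates of a point $x$ in its span. With $r'=rm/(m-1)$,
\begin{equation}\label{eq:bary}
\ip{e_l}{x-u_k}=r'\bigl(p_l(x)-\mathbf 1(k=l)\bigr).
\end{equation}
We use costs of the form
\begin{equation}\label{eq:cost}
f_t^i(x)=\tfrac12\norm x^2+\ip{a_t^i}x+2\operatorname{dist}(x,\Delta),\qquad\norm{a_t^i}\le2 .
\end{equation}
They satisfy Assumption~\ref{as:cost}. Since $0\in\Delta$, projection on $\Delta$ does not increase the norm, and so it does not increase any of these costs. In a lower bound we may therefore replace each decision by its projection.

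\begin{theorem}[Deterministic Barrier]\label{thm:det}
Let $d\ge2$ and $\gamma>\gamma_{d+1}$. On any network, and in the broadcast model, every deterministic algorithm has an execution with
\[
\Reg_T\ge\frac{\beta^2T}{128d^2}.
\]
If $\gamma\ge2$, this holds even for the costs $\frac12\norm{x+a_t^i}^2$ with $\norm{a_t^i}\le1$ and for unconstrained decisions.
\end{theorem}
\begin{proof}
Take $m=d+1$ and $r=\beta/(8d)$. If some agent is uncovered, let $j=j'$ be that agent. Otherwise two of the sets are nonempty, say $B_1$ and $B_2$, and we take $j\in B_1$ and $j'\in B_2$. Then $j$ is regular in the scenarios $k\ne1$, and $j'$ is regular in the scenarios $k\ne2$. Take any admissible weights in each scenario, and use $u_k$ as the comparator in scenario $k$. We bound from below the sum of the resulting $2d$ regrets.

At step $t$, let $x$ and $x'$ be the projected decisions of $j$ and $j'$, and put $s_l=p_l(x)+p_l(x')$. As the algorithm is deterministic, these can be computed in advance from the earlier costs. We choose the costs of step $t$ according to two cases.

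\emph{Case 1: $s_l<1/(2d)$ for some $l$.} Give every agent $a_t^i=-e_l$. The comparator $u_l$ occurs in at least one of the $2d$ regrets. By \eqref{eq:bary}, the linear parts contribute at least $r'(1-ds_l)\ge r/2$.

\emph{Case 2: $s_l\ge1/(2d)$ for all $l$.} Set $a_t^i=e_l$ for $i\in B_l$, and $a_t^i=0$ for uncovered agents. By \eqref{eq:bary}, each regular agent's linear part contributes a nonnegative amount to each regret. Each of the $d-1$ scenarios $k\ge3$ counts both $j$ and $j'$, with the same weights. By \eqref{eq:mass}, it contributes at least $\beta r'\min_ls_l$. The total is at least $\frac{d-1}{2d}\beta r\ge\beta r/4$.

In both cases the quadratic parts contribute at least $-2d\cdot r^2/2=-\beta r/8$. The sum therefore grows by at least $\beta r/8$ per step. One of the $2d$ regrets is thus at least $\beta rT/(16d)$, as claimed.

If $\gamma\ge2$, we can shrink one of the sets $B_l$, if necessary, so that some agent is uncovered, and take $j=j'$. The projection and the distance term are then unnecessary. Indeed, Case 1 does not use $x\in\Delta$, and in Case 2 all the coordinates $p_l(x)=s_l/2$ are positive.
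\end{proof}

In particular, let $10^5F\le N\le(d+1)F$ with $F\ge1$, and consider squared-distance costs. With the parameters $\beta,\gamma$ of Theorem~\ref{thm:newton}, every deterministic algorithm has linear regret, while Algorithm~\ref{alg:newton} has logarithmic regret.

\begin{theorem}[Limits of Randomization]\label{thm:rand}
Suppose a randomized algorithm guarantees $\E\,\Reg_T\le U$.
\begin{enumerate}
\item[(a)] If $\gamma>\gamma_2\ge1$, then $U\ge\beta^4T/32$.
\item[(b)] If $d\ge2$ and $\gamma>\gamma_3\ge1$, then $U\ge\beta\sqrt T/68$.
\item[(c)] If the network is not resilient, then $U\ge T/1024$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We adapt the offline argument of \cite{SV15}. Take $m=2$, an uncovered agent $j$ and a unit vector $e$. The agents in $B_1$ have the cost $\frac12\norm x^2-\ip ex$, and the others have $\frac12\norm x^2$. Scenario 1 gives $\E\sum_t\frac12\norm{x_j(t)}^2\le U$, so $\E\sum_t\norm{x_j(t)}\le\sqrt{2TU}$. In scenario 2, the weight of $B_1$ is at least $\beta$ at every step. The comparator $\beta e$ then gives $U\ge\beta^2T/2-\sqrt{2TU}$, which implies the claim.

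(b) Take $m=3$, $r=\beta/12$ and an uncovered agent $j$. Let $s_1,\dots,s_T$ be independent uniform signs. Use the costs \eqref{eq:cost} with $a_t^i=e_l+s_te_1$ for $i\in B_l$, and $a_t^i=s_te_1$ for uncovered agents. Let $x_t$ be the projected decision of $j$, and put $q_t=1-\max_lp_l(x_t)$. If $l$ attains this maximum, then
\[
\tfrac12\norm{x_t}^2-\tfrac12r^2\ge\ip{u_l}{x_t-u_l}=-rr'q_t .
\]
By \eqref{eq:mass} and \eqref{eq:bary}, the regret in scenario $k$ is at least
\[
\sum_t\bigl(\delta_{t,k}+s_t\ip{e_1}{x_t-u_k}\bigr),\qquad\text{where }\ \delta_{t,k}=\beta r'\min_{l\ne k}p_l(x_t)-rr'q_t .
\]
Each $\delta_{t,k}$ is at least $-rr'q_t$. The second largest coordinate of $x_t$ is at least $q_t/2$, so the average of $\delta_{t,k}$ over $k$ is at least $(\beta/6-r)r'q_t=rr'q_t$.

Choose the scenario before the run, as follows. With probability $\frac12$, choose it uniformly. Otherwise, take $k=1$ if $\sum_ts_t<0$ and $k=2$ if not. Under this choice $\delta_{t,k}$ has nonnegative mean. The decision $x_t$ depends only on the earlier signs and on the coins, so $\E[s_t\ip{e_1}{x_t}]=0$. The remaining term $-\ip{e_1}{u_k}\sum_ts_t$ averages to zero under the uniform choice. Under the other choice it is at least $\frac r2|\sum_ts_t|$. By Khintchine's inequality, $U\ge\frac r4\sqrt{T/2}\ge\beta\sqrt T/68$.

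(c) We use the covering argument of \cite{FLM86}. Since the network is not resilient, there is a partition $\V=S\cup B\cup B'\cup S'$ with $B,B'\in\B$, $S\ne\emptyset$ and no edge between $S$ and $S'$, such that either (i) $S'\ne\emptyset$, or (ii) $S'=\emptyset$, $S\in\B$ and $B'\ne\emptyset$.

Make two copies, numbered $0$ and $1$, of each agent. Each edge joins equally numbered copies, except that the edges between $S$ and $B'$ join differently numbered copies. Copy $c$ has the cost $\frac12\norm{x-ce}^2$, where $e$ is a unit vector. Let all copies run the algorithm with the same common coin. Each of the following groups sees a legal execution on $\mathcal G$, in which the adversary simulates all the other copies:
\begin{itemize}
\item copy $c$ of $\V\setminus B'$, with $\A=B'$, for $c=0$ and for $c=1$;
\item in case (ii), copy $1$ of $\V\setminus S$, with $\A=S$;
\item copy $0$ of $S$ together with copy $1$ of $B'\cup S'$, with $\A=B$.
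\end{itemize}
Let $x_t$ be the decision of copy $0$ of an agent in $S$. Let $x_t'$ be the decision of copy $1$ of an agent in $S'$ in case (i), or in $B'$ in case (ii). The first two items show that $\E\sum_t\norm{x_t}$ and $\E\sum_t\norm{x_t'-e}$ are at most $\sqrt{2TU}$. In the third execution both agents are regular. Every convex combination $f$ of the two costs is $2$-Lipschitz on $X$ and satisfies $f(0)+f(e)-2f(e/2)=\frac14$. Adding the two regrets against $e/2$ gives $2U\ge T/4-4\sqrt{2TU}$, which implies the claim.
\end{proof}

The last lower bound shows that Theorem~\ref{thm:lottery} is unlikely to have a polynomial-time version in full generality.

\begin{theorem}[Computational Barrier]\label{thm:hard}
Fix rational $\epsilon\in(0,\frac14)$ and $c>0$. Consider the broadcast model with the $F$-total structure, where $F=\lfloor\epsilon N\rfloor$, $\gamma=\lceil\epsilon N\rceil$ and $\beta=N^{-2}$. Let the costs be linear with coefficients in $\{0,1\}$, and let $X\subseteq[0,1]^d$ be given by rational inequalities of total length $n$. If a randomized algorithm runs in time $\operatorname{poly}(n,N,T)$ and guarantees $\E\,\Reg_T\le\operatorname{poly}(n,N)\,T^{1-c}$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
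\end{theorem}
\begin{proof}
For every constant $K$, given a set cover instance and an integer $k$, it is NP-hard to distinguish whether some cover has size at most $k$ or every cover has size at least $Kk$ \cite{BGLR93}. Take $K\ge(2/\epsilon)\ln(2/\epsilon)$. Given an instance with $d$ sets, let $X$ be its polytope of fractional covers, and let $N=\lceil12d/\epsilon\rceil$. For each agent, draw $J_i\subseteq[d]$ by including each index independently with probability $\epsilon/(2k)$. Its cost at every step is $f^i(x)=\sum_{s\in J_i}x_s$. Simulate the nominal execution, and accept if some decision $x$ satisfies $f^i(x)<1/d$ for at least $\gamma$ agents.

Suppose every cover has size at least $Kk$. If we accept, then $\{s:x_s\ge1/d\}$ is a cover that is disjoint from $\gamma$ of the sets $J_i$. A fixed cover is disjoint from $J_i$ with probability at most $e^{-K\epsilon/2}\le\epsilon/2$. By Chernoff's bound and a union bound over covers, we accept with probability at most $2^de^{-\epsilon N/6}\le2^de^{-2d}<\frac13$.

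Suppose some cover has size at most $k$. It meets each $J_i$ with probability at most $\epsilon/2$. With probability at least $1-e^{-2}$, it therefore meets at most $F$ of them. Regard those agents as adversarial. The indicator of the cover has cost zero for every regular agent, so $\Reg_T\ge0$, and rejection implies $\Reg_T\ge\beta T/d$. For a polynomially large $T$, Markov's inequality bounds the probability of this event by $\frac1{10}$. We thus accept with probability greater than $\frac23$.
\end{proof}

\subsection{The minimax regret}

We can now state the main result. The \emph{minimax regret} of a class of algorithms is the infimum over the class of the worst-case value of $\E\,\Reg_T$. The worst case is over the costs, the set $\A\in\B$ and the behaviour of its members.

\begin{theorem}[Minimax Regret on Every Network]\label{thm:main}
Fix $(\mathcal G,\B)$, $d\ge2$, $1\le\gamma\le\gamma_1$ and $0<\beta\le N^{-2}$. Let $X$ be the unit ball and $L=5$. If the network is not resilient, the minimax regret is $\Theta(T)$ for both classes of algorithms and for $\rho\in\{0,1\}$. If it is resilient, the minimax regret has the following order as $T\to\infty$.
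\begin{center}
\begin{tabular}{llcc}
\toprule
Algorithms & Range of $\gamma$ & Strongly convex ($\rho=1$) & Convex ($\rho=0$)\\
\midrule
Randomized & $\gamma\le\gamma_3$ & $\ln T$ & $\sqrt T$\\
 & $\gamma_3<\gamma\le\gamma_2$ & $\sqrt T$ & $\sqrt T$\\
 & $\gamma>\gamma_2$ & $T$ & $T$\\
\midrule
Deterministic & $\gamma\le\gamma_{d+1}$ & $\ln T$ & $\sqrt T$\\
 & $\gamma>\gamma_{d+1}$ & $T$ & $T$\\
\bottomrule
\end{tabular}
\end{center}
The constants in the randomized rows do not depend on $d$. For $d=1$, both classes follow the deterministic rows.
\end{theorem}
\begin{proof}
The regret never exceeds $LDT$. The other randomized upper bounds follow from Theorem~\ref{thm:lottery} and Lemma~\ref{lem:network}.

For the deterministic upper bounds we use the safe-area argument of vector consensus \cite{MHVG15}. Let $\gamma\le\gamma_{d+1}$, and let each agent report a subgradient $g^i$ at $x(t)$. For each quorum $Q$, consider the convex set of vectors $g^\alpha$, where $\alpha$ is stochastic, is supported on $Q$, and has entries at most $1/\gamma$. Any $d+1$ of these sets share a point, namely the average over the intersection of their quorums. By Helly's theorem, all of them share a point. Use it as the gradient in Proposition~\ref{prop:ogd}. It is a subgradient of $f_t^{\alpha(t)}$ for some $\alpha(t)$ on $\Rg$ with entries at most $1/\gamma$. This vector is admissible, since otherwise its total mass would be less than $(\gamma-1)/\gamma+1/N\le1$. Now apply Lemma~\ref{lem:network}.

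If all agents have the same costs, the weights play no role and the lower bounds for a single learner apply. Linear costs with random signs give $\Omega(\sqrt T)$. Squared distances to i.i.d.\ Bernoulli points on a segment give $\Omega(\ln T)$ \cite{HK14}. The remaining lower bounds are Theorems~\ref{thm:det} and~\ref{thm:rand}, whose costs are also allowed when $\rho=0$. For $d=1$ we have $\gamma_{d+1}=\gamma_2$, so the deterministic upper bounds and Theorem~\ref{thm:rand}(a) cover all values of $\gamma$.
\end{proof}

By Lemma~\ref{lem:robust}, every $(2F+1)$-robust graph with $F$-local adversaries thus admits, in every dimension, regret $O(\sqrt T)$ for convex costs with $\gamma=F+1$. It admits regret $O(\ln T)$ for strongly convex costs with $\gamma=\gamma_3\ge1$.

\section{A WORKED EXAMPLE}\label{sec:example}

A small sensor problem, which can be solved exactly, shows what the lottery does. Four sensors, one of which is faulty, estimate a point in $\R^3$. Their readings $e_1,\dots,e_4$ are the unit vertices of a regular tetrahedron, and $f_t^i(x)=\frac12\norm{x-e_i}^2$ at every step.

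Any fixed decision $x$ has $\ip{e_k}x\ge0$ for some $k$. If sensor $k$ is the faulty one, every weighted optimum lies in the plane $\ip{e_k}\cdot=-\frac13$. The regret is then at least $T/18$, whatever the weights.

Suppose instead that at each step we omit a uniformly random sensor $l$ and play the mean $-e_l/3$ of the other three readings. Say sensor $4$ is faulty, and weight the sensors outside $\{l,4\}$ equally. Each of them is equally far from $-e_l/3$ and from $z=-e_4/3$, so the regret against $z$ is exactly zero. The weighted mean reading $m_t$ has expectation $z$, and $\E\norm{m_t-z}^2=\frac34\cdot\frac29=\frac16$. The expected regret against the best point is therefore
\[
\frac T2\,\E\Bigl\lVert\frac1T\sum_tm_t-z\Bigr\rVert^2=\frac1{12}\qquad\text{for every }T .
\]
The mean of the lottery is $0$, and playing it incurs regret $T/18$. The gain comes from the correlation between the decision and the weights. This is also why our results do not yield an offline solution, and so do not contradict the Helly threshold. For these constant costs a fixed rotation would also work, but by Theorem~\ref{thm:det} changing costs defeat every predictable schedule.

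\section{CONCLUSION}\label{sec:conclusion}

We have determined the order in $T$ of the weighted regret for every undirected network, adversary structure and dimension. Deterministic algorithms need $N>(d+1)F$, whereas randomized algorithms need only the conditions for Byzantine agreement. Several questions remain open. We have not found the optimal dependence of the regret on $N$ and $F$, and the constant $10^{-5}$ in Assumption~\ref{as:smooth} has not been optimized. It would also be useful to know whether the same resilience is possible without a common coin, or with short messages and no knowledge of the graph.

\end{document}
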